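# Which symmetry-protected phases can a single observable classify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous guarantees for learning phases of matter assume that some polynomial of few-body density matrices tells the phases apart. Degree one is impossible for topological phases without symmetry, yet it suffices for spin chains with $O(2)$ symmetry. In this work, we locate the boundary between these cases for spin systems with a unitary on-site action of a compact Lie group $G$. For gapped finite-range chains, two phases can be separated by an observable at every fixed range and gap if and only if the difference of their indices is not pulled back from the component group of $G$. Otherwise the optimal degree is exactly two. At any degree, the number of bodies must grow at least linearly with the interaction range. In two and three dimensions, we consider any two group-cohomology phases of finite order, which in three dimensions means all of them. On triangulated spheres with suitable finite-dimensional sites, we construct ensembles of gapped ground states in the two phases whose average states coincide. No observable, local or global, separates these phases.

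## I. Introduction

Huang, Kueng, Torlai, Albert and Preskill [1] proved that a classical learner can classify quantum phases from randomized measurements, provided that a polynomial in $r$-body reduced density matrices separates the phases. For a polynomial of degree $k$ on $n$ sites, their bound on the training data scales as $n^{rk}$. How small can $k$ and $r$ be?

Two results of Ref. [1] point in opposite directions. Its Proposition 2 shows that no observable separates two topological phases, because random single-site unitaries average every state to the maximally mixed state. Its Appendix K, building on work of Tasaki [2], shows that one local observable does separate the two phases of $O(2)$-symmetric spin-1 chains. Symmetry restricts the available random unitaries, and here the restriction is enough to leave a linear trace of the phase. One might hope for the same in other symmetry-protected topological (SPT) phases, at least when the symmetry is continuous.

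We determine how far this hope extends. For chains, we find the optimal degree for every compact Lie group and every pair of phases, and we prove a lower bound on the number of bodies. In two and three dimensions, we show that the $O(2)$ example has no counterpart among group-cohomology phases of finite order.

Our impossibility results are exact equalities of density matrices. They hold at an interaction range and a gap that do not depend on the system size, and they need no computational assumptions.

## II. Describing phases and their classifiers

Let $G$ be a compact Lie group, $G_0$ its identity component, and $F=G/G_0$ its finite component group. The group-cohomology phases in $d$ dimensions are labeled by the Borel cohomology group $H^{d+1}(G,U(1))$ [3], which we write additively. A class is *inflated* if it is pulled back from $F$.

For chains, we fix a unitary representation $u$ of $G$ on the site space $\mathbb C^q$ in which only the identity acts as a scalar. We write $\mathcal S_\mu(R,\gamma)$ for the set of $G$-invariant ground states with index $\mu\in H^2(G,U(1))$, over all symmetric Hamiltonians of range $R$, strength at most one and gap at least $\gamma$. Translation invariance is not assumed. Precise definitions are in Appendix A.

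A *classifier of degree $k$* is a real polynomial of degree at most $k$ in the reduced density matrix of finitely many sites. It *separates* two sets of states if it is at least $1$ on the first and at most $-1$ on the second. A classifier of degree one is an observable.

## III. Classifying phases of spin chains

### A. The optimal degree

**Theorem 1** (Optimal degree for chains; informal). *Consider gapped finite-range $G$-symmetric chains with indices $\mu\ne\nu$. If $\mu-\nu$ is not inflated, a local observable separates the two phases at every fixed range and gap. If $\mu-\nu$ is inflated, no observable separates them at gap one and some constant range. In both cases, a classifier of degree two exists at every fixed range and gap.*

Connected groups therefore always admit an observable, and finite groups never do. The Haldane phase of spin-1 chains has one when it is protected by $O(2)$, and has none when it is protected by a finite subgroup. Both behaviors occur among the four phases of $O(2)\times\mathbb Z_2$. The theorem also supplies the classifying polynomial assumed in Ref. [1] for every compact Lie group.

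The observable is a slow twist along a loop in $G$. We show that twists with vanishing group average detect the index precisely up to inflated classes. For the converse, averaging over symmetric unitaries on blocks erases everything except the expectation values of position-dependent symmetry operations. When $\mu-\nu$ is inflated, these values can be made equal in the two phases.

The degree has an operational meaning. A *snapshot* is the outcome of a fixed informationally complete measurement on each of $n$ consecutive sites of one copy of the state.

**Corollary 1.** *For fixed $R$ and $\gamma$, one can decide between $\mathcal S_\mu(R,\gamma)$ and $\mathcal S_\nu(R,\gamma)$ with error $\mathcal O(1/n)$ from two snapshots. One snapshot suffices if $\mu-\nu$ is not inflated. If it is inflated, $\gamma\le1$ and $R$ exceeds a constant, every measurement on one copy has worst-case error at least $1/2$.*

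### B. A lower bound on the number of bodies

Raising the degree cannot compensate for using too few bodies.

**Theorem 2** (Number of bodies; informal). *For any two phases of $G$-symmetric chains and any $r$, there are ground states in the two phases, with gap one and range $\mathcal O(r)$, whose reduced density matrices agree on every set of $r$ sites.*

The sites need not be adjacent. The examples are also unique ground states on finite rings. For such states the linear scaling is optimal, since a unique ground state of range $R$ is determined by its $(2R+1)$-site marginals.

## IV. Classifying phases in two and three dimensions

**Theorem 3** (No observable in higher dimensions; informal). *Let $d\in\{2,3\}$ and let $\mu,\nu\in H^{d+1}(G,U(1))$ have finite order. On bounded-degree triangulations of the $d$-sphere, with suitable sites of constant dimension, there are ensembles of gapped ground states with labels $\mu$ and $\nu$ that have the same average state.*

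Every class has finite order when $d=1$ or $d=3$. Thus, among cohomology phases of finite order in $d\le3$, the only pairs that admit an observable for arbitrary finite-dimensional sites are the chains of Theorem 1 with non-inflated difference.

For finite groups, Theorem 3 follows by dephasing domain walls. The standard wavefunctions for continuous groups live on $L^2(G)$ and have no finite set of domain-wall labels. We instead put a lift to a finite cover of $G$ on each edge, and represent the phase by a *locally constant* function of the lifts. The resulting states fit on finite-dimensional sites. On a simply connected lattice, their amplitudes depend only on one discrete label per triangle, and symmetric gates can dephase those labels.

## V. Outlook

Several cases are not treated here: classes of infinite order in two dimensions (Hall responses), antiunitary symmetries, fermions, and phases beyond group cohomology. In two and three dimensions we rule out degree one, but do not find the optimal degree. For chains, we do not know the optimal number of bodies for an observable at fixed range as the gap closes.

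## Appendices: contents and navigation guide

Appendix A collects background on chains, and Appendix B discusses earlier work. Appendix C proves Theorem 1 and Corollary 1. Appendix D proves Theorem 2. Appendix E proves Theorem 3 and can be read independently.

## Appendix A: Background on gapped chains

Let $H=\sum_{x\in\mathbb Z}\Phi_x$, where $\Phi_x$ commutes with $G$, is supported in $[x-R,x+R]$, and has norm at most one. Here $R\ge1$. A state $\psi$ is a *ground state with gap $\gamma$* if
$$\psi(A^\dagger[H,A])\ge\gamma\big(\psi(A^\dagger A)-|\psi(A)|^2\big)$$
for every local $A$. Its GNS representation is irreducible. There $\psi$ is a vector $\Omega$, with $H\Omega=0$ and $H\ge\gamma(1-|\Omega\rangle\langle\Omega|)$. We use the following known results, with constants depending only on $q,R,\gamma$.

1. *Lieb–Robinson bound and clustering* [4]. After time $t$, a local operator $A$ is within $C\|A\||\mathrm{supp}A|e^{v|t|-cL}$ of an operator supported within distance $L$ of $\mathrm{supp}A$. If $A$ and $B$ are a distance $L$ apart, then $|\psi(BA)-\psi(B)\psi(A)|\le C\|A\|\|B\||\mathrm{supp}A|e^{-cL}$. By Kaplansky's density theorem, $B$ may belong to the von Neumann algebra of a half-chain.

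2. *Split property and area law* [5]. For each $k$, the GNS space factors as $\mathcal H_{\le k}\otimes\mathcal H_{>k}$, and each half-chain acts irreducibly on its own factor. The density matrix $\Lambda_k$ on $\mathcal H_{>k}$ has bounded entropy. Hence $p_k=\operatorname{tr}\Lambda_k^2\ge p_*>0$.

3. *Index* [6]. If $\psi$ is $G$-invariant, the symmetry of the right half-chain is implemented by a strongly continuous representation $V_k$ on $\mathcal H_{>k}$ of a central extension $\tilde G_\mu$ of $G$ by $U(1)$, with $U(1)$ acting by multiplication. It commutes with $\Lambda_k$, and $V_{k-1}=u\otimes V_k$. The class $\mu$ of the extension is the index of $\psi$.

**Lemma 1.** *Suppose a unitary $S$ on the GNS space implements a product of on-site unitaries that changes only finitely many terms $\Phi_x$, by a total amount $K$. Then $SHS^\dagger=H+K+c$ for a real number $c$.*

*Proof.* Both $SHS^\dagger$ and $H+K$ implement the dynamics of the modified interaction. By irreducibility, they differ by a scalar. ∎

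Our examples are *valence-bond states* [7]. Take a finite-dimensional projective representation $W$ and an invariant unit vector $\beta\in\bar W\otimes W$. Give block $j$ a left leg $W$ and a right leg $\bar W$, and join adjacent legs by $\beta$. Then apply isometries $E_j:W\otimes\bar W\to(\mathbb C^q)^{\otimes m}$ that intertwine $G$ up to a character.

**Lemma 2.** *Such a state belongs to $\mathcal S_{[W]}(m,1)$. Moreover, every finite-dimensional representation of $G$ embeds, up to a character, in some $u^{\otimes m}$.*

*Proof.* Let $\Pi_j$ project onto $(E_j\otimes E_{j+1})(W\otimes\beta\otimes\bar W)$. These projectors commute with each other and with $G$, and our state is the only one satisfying all of them. So $\sum_j(1-\Pi_j)$ is a parent Hamiltonian with gap one. At a cut between blocks, the support of $\Lambda_k$ is a subrepresentation of $W$, which gives the index.

The representation $u\otimes\bar u$ is faithful and self-conjugate, and its tensor square contains the trivial representation twice. Its high powers therefore contain any given representation. Finally, $\bar u\otimes\det u\subset u^{\otimes(q-1)}$. ∎

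## Appendix B: Related work

*Twist operators.* The slow twist goes back to Lieb, Schultz and Mattis, and Nakamura and Todo used it as an order parameter [8]. Tasaki made it a rigorous index [2], and recently proved that it agrees with Ogata's index for $U(1)\rtimes\mathbb Z_2$ [9]. Su, Yao and Furusaki treated $SU(N)$-type chains [10]. Lemma 4 extends this line of argument to all compact Lie groups. The new point in Theorem 1 is that twists are complete: when they fail, every observable fails.

*Nonlinear order parameters.* Haegeman *et al.* and Pollmann and Turner combined symmetry operations with swaps to identify phases of matrix product states [11]. Our quadratic classifier follows their idea. We show that two copies suffice for every class and for all gapped ground states. Sohal, Levin and Verresen proposed probes with four or more copies for finite abelian groups in two dimensions [12].

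*Obstructions.* Our averaging strategy comes from Ref. [1]. That strong symmetric noise can destroy SPT order for finite groups is familiar from the study of mixed states [13]. Sheffer, Stern and Berg used random diagonal gates to argue for replica lower bounds in string-net models [14]. Schuster *et al.* proved that recognizing phases with discrete symmetry is exponentially hard in the correlation range, under a cryptographic assumption [15]. Their result covers many copies. Our bounds concern restricted classifiers, but are exact and cover continuous groups. In particular, quantum convolutional networks [16], whose mean output is linear in the state, cannot be correct on all states in the inflated case.

*Constructions.* Appendix D uses loop condensates decorated by valence bonds, which are known to reduce to distinct SPT chains in a narrow geometry [17]. The edge lifts of Appendix E are Villain variables, whose relation to 2-groups is explained in Refs. [18]. Jiang and Ran gave a different, tensor-network construction of cohomology phases [19].

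## Appendix C: Proof of the optimal degree for chains

**Theorem 4** (Theorem 1, detailed restatement). *Fix $G$ and $u$ as in Section II, and let $\mu\ne\nu$.*

*(a) If $\mu-\nu$ is not inflated, then for all $R,\gamma$ an observable of norm $\mathcal O(1)$ on $\mathcal O(R+R^4/\gamma)$ consecutive sites separates $\mathcal S_\mu(R,\gamma)$ from $\mathcal S_\nu(R,\gamma)$.*

*(b) If $\mu-\nu$ is inflated, there are $R_0$ and probability measures on $\mathcal S_\mu(R_0,1)$ and $\mathcal S_\nu(R_0,1)$ with the same average state. Hence no observable has positive expectation throughout the first set and nonpositive expectation throughout the second.*

*(c) For all $R,\gamma$, a classifier of degree two separates $\mathcal S_\mu(R,\gamma)$ from $\mathcal S_\nu(R,\gamma)$.*

### C.1 Two invariants of a central extension

We identify $G$ with $u(G)$ and write its generators as Hermitian matrices. Let $\mathfrak m$ be the space of generators whose average under conjugation by $G$ vanishes. Define $\tilde{\mathfrak m}$ in the same way for $\tilde G_\mu$. By averaging, each $X\in\mathfrak m$ has a unique lift $\tilde X\in\tilde{\mathfrak m}$.

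A *loop* is an $X\in\mathfrak m$ with $e^{2\pi iX}=1$. A *relation* is an identity $\prod_j[a_j,b_j]=1$ among group commutators in $G$. They define the phases
$$z_\mu(X)=e^{2\pi i\tilde X}\in U(1),\qquad w_\mu=\prod_j[\tilde a_j,\tilde b_j]\in U(1).$$
Taking tensor products of representations shows that both are multiplicative in $\mu$.

**Lemma 3.** *If $z_\mu(X)=1$ for all loops, then $\mu$ is inflated. If $w_\mu=1$ for all relations, then $\mu=0$.*

*Proof.* Write $\tilde G=\tilde G_\mu$, and let $M$ be the connected normal subgroup with Lie algebra $\tilde{\mathfrak m}$. It is the product of two compact groups. One is the commutator subgroup of $\tilde G_0$. The other is the identity component of the kernel of $t\mapsto\prod_{f\in F}f(t)$ on the central torus of $\tilde G_0$. So $M$ is compact, and each of its elements is an exponential.

An element of $M\cap U(1)$ therefore equals $z_\mu(X)$ for some loop, and is trivial by hypothesis. Thus $U(1)$ embeds in $\tilde G_0/M$, which is a torus fixed pointwise by conjugation. Extend the identity character of $U(1)$ to this torus. Its kernel in $\tilde G_0$ is a normal subgroup $L$ of $\tilde G$. The quotient $\tilde G/L$ is a central extension of $F$ by $U(1)$, and $\tilde G$ is its pullback.

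For the second claim, the commutator subgroup of a compact Lie group is closed [20]. By hypothesis it meets $U(1)$ trivially. The identity character of $U(1)$ then extends to the abelianization of $\tilde G$, which splits the extension. ∎

### C.2 An observable for non-inflated classes

**Lemma 4.** *For a loop $X$ and $\ell\ge2R$, let $P=\sum_{x=1}^{\ell}(x/\ell)X_x$. Every $\psi\in\mathcal S_\mu(R,\gamma)$ satisfies*
$$\big|z_\mu(X)\,\psi(e^{2\pi iP})-1\big|\le\frac{32\pi^2\|X\|^2R^4}{\gamma\ell}.$$

*Proof.* Let $J$ be the generator of $V_\ell(e^{it\tilde X})$ and set $D=P+J$. The two summands commute, so $e^{2\pi iD}=z_\mu(X)e^{2\pi iP}$. The unitary $e^{itD}$ rotates site $x$ by $e^{it\theta_xX}$, where $\theta_x=\min(1,\max(0,x/\ell))$. By Lemma 1,
$$e^{itD}He^{-itD}=H+K_t+c_t .$$
Conjugating back and using $e^{-itD}K_te^{itD}=-K_{-t}$ gives $c_t+c_{-t}=0$.

Since $\Phi_x$ is symmetric, the rotation acts on it as conjugation by $e^{itM_x}$, where
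$$M_x=\sum_{|y-x|\le R}(\theta_y-\theta_x)X_y,\qquad\|M_x\|\le2\|X\|R^2/\ell.$$
At most $2\ell$ of the $M_x$ are nonzero. Taylor's theorem gives
$$\|K_t+K_{-t}\|\le t^2\sum_x\|[M_x,[M_x,\Phi_x]]\|\le32t^2\|X\|^2R^4/\ell.$$
Adding the gap inequalities for the vectors $e^{\pm itD}\Omega$ yields
$$1-|\langle e^{itD}\rangle|^2\le16t^2\|X\|^2R^4/(\gamma\ell).$$
The left side equals $\mathbb E[1-\cos t(D_1-D_2)]$ for independent samples $D_1,D_2$ of the spectral measure of $D$. Letting $t\to0$, Fatou's lemma gives $\operatorname{Var}D\le16\|X\|^2R^4/(\gamma\ell)$.

In particular, $\langle J\rangle$ exists. Each eigenspace of $\Lambda_\ell$ with nonzero eigenvalue is a finite-dimensional representation of $\tilde G_\mu$. The trace of $J$ on it vanishes because $\tilde X$ averages to zero. Hence $\langle J\rangle=0$, and $\langle P\rangle=0$ by invariance. We conclude that $|\langle e^{2\pi iD}\rangle-1|\le2\pi^2\operatorname{Var}D$. ∎

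*Proof of Theorem 4(a).* Lemma 3 applied to $\mu-\nu$ gives a loop with $\delta=|z_\mu(X)-z_\nu(X)|>0$. Choose $\ell$ so that the error in Lemma 4 is at most $\delta/4$. The values of $\psi(e^{2\pi iP})$ in the two phases lie in discs at distance $\delta/2$. A real affine function separates the discs. ∎

### C.3 No observable for inflated classes

*Proof of Theorem 4(b).* Let $\alpha$ be a cocycle on $F$ that inflates to $\mu-\nu$. Let $L_1$ be the $\alpha$-twisted regular representation of $F$, and $L_0$ the ordinary one. For both,
$$\operatorname{tr}\big(L_i(f)^\dagger L_i(f')\big)=|F|\,\delta_{f,f'}.\tag{C1}$$
Take $W$ of class $\nu$ and set $W_i=W\otimes L_i$. These have classes $\nu$ and $\mu$.

By (C1), the linear representations $W_i\otimes\bar W_i$ have the same character. Lemma 2 embeds both in the same $u^{\otimes m}$, up to the same character $\lambda$. Let $\psi_i$ be the valence-bond states with maximally entangled bonds. For any sequence $(g_j)$ with finitely many non-identity entries,
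$$\psi_i\Big(\bigotimes_ju(g_j)^{\otimes m}\Big)=\prod_j\lambda(g_j)\,\frac{\operatorname{tr}\big(W_i(g_j)^\dagger W_i(g_{j+1})\big)}{\dim W_i}.\tag{C2}$$
By (C1), this does not depend on $i$.

Now apply to each block an independent Haar-random unitary from the commutant of $u^{\otimes m}(G)$. Each outcome is again a valence-bond state with the same $W_i$, so we may take $R_0=m$. By the double commutant theorem, averaging maps each block operator into the span of the $u(g)^{\otimes m}$. The two average states are thus determined by (C2), and they coincide. ∎

The same computation applies on a ring of blocks, where it also excludes global observables.

### C.4 A quadratic classifier for every class

*Proof of Theorem 4(c).* By Lemma 3, some relation has $w_\mu\ne w_\nu$. Replace each commutator $[a,b]$ in it by the six elements
$$a,\ 1,\ b,\ 1,\ a^{-1}b^{-1},\ 1,$$
and call the resulting sequence $g_1,\dots,g_m$.

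Let $\psi\in\mathcal S_\mu(R,\gamma)$. We work with two copies, whose Hamiltonian $H_2$ has ground state $\Omega_2=\Omega\otimes\Omega$ and gap $\gamma$. The on-site unitary $s(g)=(g\otimes g^{-1})\,\mathsf{SWAP}$ is a symmetry of this system. On the sites $x>k$ it is implemented by
$$S_k(g)=\big(V_k(\tilde g)\otimes V_k(\tilde g)^{-1}\big)\,\mathsf{SWAP}_{>k},$$
which does not depend on the lift $\tilde g$. Since $V_k$ commutes with $\Lambda_k$, we have $\langle S_k(g)\rangle=p_k$.

At a single cut, the six factors belonging to $[a,b]$ multiply to $V_k([\tilde a,\tilde b])\otimes1$. Hence $S_k(g_1)\cdots S_k(g_m)=w_\mu$. Placing the factors at different cuts gives
$$S_\ell(g_1)S_{2\ell}(g_2)\cdots S_{m\ell}(g_m)=w_\mu O,\qquad O=\bigotimes_{j=1}^{m-1}\ \bigotimes_{j\ell<x\le(j+1)\ell}s(g_1)\cdots s(g_j).\tag{C3}$$
The operator $O$ is local and does not depend on $\psi$.

We next show that the expectation of the left side factorizes. Write $\approx$ for equality up to $Ce^{-c\ell}$, uniformly in $\psi$. Let $S=S_{j\ell}(g_j)$. By Lemma 1, $H'=SH_2S^\dagger$ equals $H_2+K+c'$, with $K$ of bounded norm and supported within $2R$ of the cut. Its ground state is $S\Omega_2$, with energy zero and gap $\gamma$. So
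$$p_{j\ell}\,S\Omega_2\approx e^{-\ell H'^2}\Omega_2=\int\phi(t)\,e^{itH'}e^{-itH_2}\Omega_2\,dt,$$
where $\phi$ is the Gaussian density of variance $2\ell$.

Up to a phase, $e^{itH'}e^{-itH_2}$ is the time-ordered exponential of the evolved operator $K$. Discard the times $|t|>\epsilon\ell$, for a small constant $\epsilon$, and apply the Lieb–Robinson bound to the rest. Since $p_{j\ell}\ge p_*$, we obtain $S\Omega_2\approx A\Omega_2$, where $A$ has bounded norm and is supported within $\ell/2$ of the cut.

Let $B$ be the product of the first $j-1$ factors in (C3). On the sites $x>(j-1)\ell$, it acts as a global symmetry $U$, which we normalize to fix $\Omega_2$. Thus $U^\dagger B$ belongs to the algebra of the sites $x\le(j-1)\ell$. Clustering gives
$$\langle BS\rangle\approx\langle U^\dagger BA\rangle\approx\langle U^\dagger B\rangle\langle A\rangle\approx\langle B\rangle\,p_{j\ell}.$$
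By induction, $\psi^{\otimes2}(O)\approx\bar w_\mu\prod_jp_{j\ell}$. The same holds in the other phase with $w_\nu$.

Put $\eta=(1-\operatorname{Re}w_\mu\bar w_\nu)\,p_*^m>0$. For a large constant $\ell$, the quadratic function $\operatorname{Re}[(w_\mu-w_\nu)\psi^{\otimes2}(O)]$ is at least $\eta/2$ on $\mathcal S_\mu(R,\gamma)$ and at most $-\eta/2$ on $\mathcal S_\nu(R,\gamma)$. Rescaling completes the proof. ∎

*Proof of Corollary 1.* A classifier of degree $k$ has a bounded unbiased estimator from $k$ independent snapshots. Its translates also separate the phases. Average the estimators over $\Theta(n)$ disjoint translates. Clustering bounds the variance by $\mathcal O(1/n)$, and Chebyshev's inequality gives the upper bounds. For the lower bound, the ensembles of Theorem 4(b) give identical statistics under every single-copy measurement. ∎

## Appendix D: Lower bound on the number of bodies

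**Theorem 5** (Theorem 2, detailed restatement). *Fix $G$, $u$ and $\mu\ne\nu$. There is a constant $C$ such that, for every $r\ge1$, some state in $\mathcal S_\mu(Cr,1)$ and some state in $\mathcal S_\nu(Cr,1)$ agree on every set of $r$ sites.*

*Proof.* Let $V$ be a projective representation of class $\mu-\nu$ and dimension $b$. Its lifts to $SU(b)$ form a linear representation of a central extension of $G$ by $\mathbb Z_b$. Put $\mathcal V=\bigoplus_{f=0}^{b-1}V^{\otimes f}$, and let $\beta_f\in\bar{\mathcal V}\otimes\mathcal V$ be the maximally entangled vector of summand $f$.

Orient the edges of the strip $\mathbb Z\times\{0,\dots,r\}$ rightward and upward. Each edge carries $\bar{\mathcal V}$ at its tail and $\mathcal V$ at its head. Let $\phi_c$ be the equal superposition of the states $\bigotimes_e\beta_{f_e}$, over all divergence-free $\mathbb Z_b$-flows $f$ with total horizontal flux $c$. At each vertex, $\phi_c$ lies in the subspace on which $\mathbb Z_b$ acts trivially. This subspace is a linear representation of $G$, so it embeds in $\mathcal O(1)$ sites by Lemma 2.

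The horizontal flows across different cuts are independent, subject to having sum $c$, and they determine the vertical flows. Hence $\phi_c$ is a valence-bond state with one block per column and with
$$W_c=\bigoplus_{f_0+\dots+f_r\equiv c}\ \bigotimes_{i=0}^rV^{\otimes f_i}.$$
Its isometry appends the vertical bonds, and its index is $c(\mu-\nu)$. Add $\mathcal O(1)$ sites per block that carry a fixed valence-bond state of index $\nu$. For $c=0$ and $c=1$, we obtain states in $\mathcal S_\nu(Cr,1)$ and $\mathcal S_\mu(Cr,1)$.

Any set of $r$ sites misses one of the $r+1$ rows. Before embedding, apply a unitary taking $\beta_f$ to $\beta_{f+1}$ on every horizontal edge of that row. This maps $\phi_0$ to $\phi_1$ and acts only on the vertices of that row. The two states therefore agree on all other rows. ∎

## Appendix E: No observable for phases of finite order in two and three dimensions

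Let $\Sigma$ be an oriented triangulation of $S^d$ with ordered vertices, each of degree at most $\Delta$. In this appendix, *bounded* means independent of $\Sigma$ for fixed $G,\mu,\nu,\Delta$. A *symmetric circuit* has bounded depth and range, and each of its gates commutes with $G$.

For a Borel cocycle $\alpha$, the reference state of Ref. [3] has a site $L^2(G)$ at each vertex, with $G$ acting by left translation. Its wavefunction is
$$\prod_{(x_0<\dots<x_d)\in\Sigma}\alpha\big(g_{x_0},\,g_{x_0}^{-1}g_{x_1},\dots,g_{x_{d-1}}^{-1}g_{x_d}\big)^{\pm1},\tag{E1}$$
with signs given by the orientation. A state has *label* $[\alpha]$ if, after its sites are embedded in larger representations, a symmetric circuit maps it to (E1) tensored with an invariant product state.

**Theorem 6** (Theorem 3, detailed restatement). *Let $d\in\{2,3\}$, and let $\mu,\nu\in H^{d+1}(G,U(1))$ have finite order. There are sites of bounded dimension on the vertices and edges of $\Sigma$, and invariant states $\psi_\mu,\psi_\nu$ with labels $\mu,\nu$, with the following properties. Each is the unique ground state of a symmetric Hamiltonian with bounded range and strength and gap at least one. Some random symmetric circuit $U$ on these sites satisfies*
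$$\mathbb E\,U|\psi_\mu\rangle\langle\psi_\mu|U^\dagger=\mathbb E\,U|\psi_\nu\rangle\langle\psi_\nu|U^\dagger.$$
*If $\nu=0$, then $\psi_\nu$ can be taken to be a product state.*

### E.1 Locally constant cocycles

For $N\ge1$, let $\pi:\hat G_0\to G_0$ be the covering group associated with $N\pi_1(G_0)$. It is compact and connected, with a finite central kernel $A$. Conjugation by $g\in G$ lifts to an automorphism $c_g$ of $\hat G_0$. Choose coset representatives $t_f$ with $t_1=1$. Then $\hat G=\hat G_0\times F$ is a finite covering space of $G$ through $\pi(k,f)=\pi(k)t_f$. Fix a Borel section $\sigma:G\to\hat G$ with $\sigma(1)=(1,1)$.

A *configuration* $(g,h)$ assigns $g_x\in G$ to each vertex, and a lift $h_{xy}=(k_{xy},f_{xy})$ of $g_x^{-1}g_y$ to each edge $x<y$. Configurations form a finite covering of the space of vertex variables. Given $\kappa_x\in\hat G_0$, we can move a configuration by
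$$g_x\mapsto\pi(\kappa_x)g_x,\qquad k_{xy}\mapsto c_{g_x}^{-1}(\kappa_x^{-1}\kappa_y)\,k_{xy}.\tag{E2}$$
By path lifting, these moves sweep out its connected component.

Let $Y_n$ be the space of edge variables of configurations on an $n$-simplex. The $Y_n$ form a simplicial space $Y$ over the nerve of $G$. Fixing the first vertex in (E2) shows that each of the finitely many components of $Y_n$ is a copy of $\hat G_0^n$. For a cocycle $\omega:Y_{d+1}\to U(1)$, let $\omega\circ\sigma$ be the Borel cocycle on $G$ obtained by lifting every edge with $\sigma$.

**Lemma 5.** *Let $d\in\{2,3\}$ and let $\mu$ have finite order. For all sufficiently divisible $N$, there is a locally constant cocycle $\omega$ on $Y_{d+1}$ with $[\omega\circ\sigma]=\mu$.*

*Proof.* We use two published results. There is a natural isomorphism $H^{d+1}(G,U(1))\cong H^{d+2}(BG;\mathbb Z)$, which for finite groups is the Bockstein map [21]. A class in $H^*(BG;\mathbb Z)$ is determined by its restrictions to finite subgroups [22]. Since $\mu$ has finite order, it is the Bockstein of some $\xi\in H^{d+1}(BG;\mathbb Q/\mathbb Z)$.

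For $d=3$, we first arrange that $\xi$ vanishes on $\pi_4(BG)=\pi_3(G)$. This free abelian group has a basis indexed by the simple factors of $G_0$, and $F$ permutes the basis. The $F$-invariant homomorphism to $\mathbb Q/\mathbb Z$ defined by $\xi$ therefore lifts to an $F$-invariant homomorphism to $\mathbb Q$. Rationally, $BG_0$ is a product of Eilenberg–MacLane spaces. So the lift comes from $H^4(BG_0;\mathbb Q)$ and, after averaging over $F$, from $H^4(BG;\mathbb Q)$. Subtracting this rational class from $\xi$ does not change its Bockstein.

Next, the realization of $Y$ is weakly equivalent to $BG$. To see this, let $Y^{[j]}$ be the $(j+1)$-fold fiber power of $Y$ over the nerve of $G$. Any two maps into $Y^{[j]}$ over the nerve are simplicially homotopic, because lifts can be chosen edge by edge. So the projections $Y^{[j]}\to Y$ are homotopy equivalences, with the diagonal as inverse. In each simplicial degree, $Y^{[\bullet]}$ is the Čech nerve of a covering, which realizes to its base [23]. Realizing in the two possible orders proves the claim.

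We thus have the spectral sequence [23]
$$E_1^{n,j}=H^j(Y_n;\mathbb Q/\mathbb Z)\ \Longrightarrow\ H^{n+j}(BG;\mathbb Q/\mathbb Z).$$
Take its direct limit over $N$, ordered by divisibility. For sufficiently divisible $N$, the group $\hat G_0$ is the product of a torus and a simply connected compact group, and the latter is 2-connected. Every class of positive degree on the torus has finite order, so it dies in a further cover. Hence the rows $j=1,2$ vanish in the limit. A class in row $j=3$ vanishes in the limit if it is zero on $\pi_3$ of every component. Also $E_1^{0,j}=0$ for $j>0$, because $Y_0$ is a point.

In total degree three, only the row $j=0$ remains. In total degree four, there is one further term, $E_\infty^{1,3}\subset E_1^{1,3}$. The image of $\xi$ there is its suspension. This is zero on $\pi_3$ of every component, because $\xi$ is zero on $\pi_4(BG)$. In both cases, $\xi$ comes from the row $j=0$. It is therefore represented by a locally constant cocycle $\omega$ with values in $\mathbb Q/\mathbb Z\subset U(1)$.

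For a finite subgroup $\Gamma$, the section $\sigma$ maps the nerve of $\Gamma$ continuously into $Y$, over the nerve of $G$. By naturality, $\omega\circ\sigma$ represents $\xi$, and hence $\mu$, on $\Gamma$. Since this holds for every $\Gamma$, we have $[\omega\circ\sigma]=\mu$. ∎

Given such an $\omega$ and a configuration on $\Sigma$, add a cone vertex $*$, first in the order. Choose $g_*$ and the lifts $h_{*x}$ arbitrarily, and set
$$Z_\omega(g,h)=\prod_{d\text{-simplices }\tau}\omega(h|_{*\tau})^{\pm1}.\tag{E3}$$
The result is independent of the choices. Indeed, given two cone vertices, multiply the cocycle identities on the simplices $**'\tau$. The faces containing both cone vertices cancel because $\Sigma$ is closed. It follows that $Z_\omega$ is locally constant and $G$-invariant.

The *type* of a triangle $\tau$ is the component of $Y_2$ that contains $h|_\tau$. The next lemma is the step that fails for chains.

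**Lemma 6.** *The amplitude $Z_\omega$ depends only on the types of the triangles.*

*Proof.* Let $(g,h)$ and $(g',h')$ have the same types. Then all $f_{xy}$ agree. After a global translation, $g_x'$ lies in the same component of $G$ as $g_x$ for every $x$. After a move (E2), we may assume $g'=g$. Neither step changes the types or the amplitude.

Now $k'_{xy}=c_{g_x}^{-1}(a_{xy})k_{xy}$ for an $A$-valued 1-cochain $a$. The moves that fix $g$ have $\kappa_x\in A$, and they change $a$ by the corresponding coboundary. Equality of types says that $a$ is a coboundary on each triangle, so $a$ is a cocycle. Since $H^1(S^d;A)=0$, it is a coboundary on $\Sigma$. The two configurations lie in one component, on which $Z_\omega$ is constant. ∎

### E.2 States on finite-dimensional sites

For each character $\chi$ of $A$, choose a finite-dimensional unitary representation $W_\chi$ of $\hat G_0$ on which $A$ acts by $\chi$. For the trivial character, choose the trivial representation, with unit vector $e_0$. Each edge carries the space $\mathcal E=\bigoplus_\chi\operatorname{End}W_\chi$, with the Hilbert–Schmidt inner product and the trivial action of $G$. Define
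$$v(k,f)=|A|^{-1/2}\bigoplus_\chi\frac{W_\chi(k)}{\sqrt{\dim W_\chi}}\in\mathcal E .$$
By orthogonality of characters, the vectors $v(h)$ for the lifts $h$ of one group element are orthonormal. Their sum is $|A|^{1/2}e_0$.

For a bounded Borel function $Z$ of configurations, define the wavefunction
$$\Psi_Z(g)=\sum_{h}Z(g,h)\bigotimes_{e}|A|^{-1/2}v(h_e),$$
where $h$ runs over the lifts compatible with $g$. It is normalized when $|Z|=1$, and $\Psi_1$ is an invariant product state. Let $\mathcal L$ be the space of all $\Psi_Z$ with $Z$ locally constant.

For a unimodular Borel function $\theta$ of the configuration on a simplex $\tau$, define a gate $M_\theta$ on the vertices and edges of $\tau$. At each $g$, it multiplies $\bigotimes_{e\subset\tau}v(h_e)$ by $\theta(g,h)$ and fixes the orthogonal complement of these vectors. Then $M_\theta\Psi_Z=\Psi_{\theta Z}$. The gate is symmetric if $\theta$ depends only on $h$.

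**Lemma 7.** *There is a $G$-invariant subspace $\mathcal P\subset L^2(G)$ of bounded dimension such that every vector of $\mathcal L$ lies in $\mathcal P$ at every vertex. If $\theta$ is locally constant and depends only on $h$, then $M_\theta$ agrees on $\mathcal L$ with a symmetric gate on these finite-dimensional sites.*

*Proof.* Apply (E2) at a single vertex $x$. Because $\hat G_0$ is connected, $Z$ stays constant along each branch of the sum defining $\Psi_Z$. As a function of $\kappa_x$, the wavefunction is therefore a combination of matrix coefficients of tensor products of at most $\Delta$ factors. Each factor is some $W_\chi\circ c_g$ or its conjugate.

These products have finitely many irreducible constituents in total, because $c_g$ is inner for $g\in G_0$. Let $\mathcal P$ be the sum of the corresponding isotypic components of $L^2(G)$ under left translation by $\hat G_0$. It is finite-dimensional. It is $G$-invariant because the list of constituents is closed under every $c_g$.

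Let $\mathcal L_\tau$ be the smallest subspace on the sites of $\tau$ such that $\mathcal L\subset\mathcal L_\tau\otimes(\text{other sites})$. Both $M_\theta$ and $G$ preserve $\mathcal L$, so both preserve $\mathcal L_\tau$. Restrict $M_\theta$ to $\mathcal L_\tau$ and extend it by the identity. ∎

### E.3 Proof of Theorem 6

Choose $N$ so that Lemma 5 applies to both classes, taking $\omega=1$ for the zero class. With $\omega$ representing $\mu$, set $\psi_\mu=\Psi_{Z_\omega}$, and define $\psi_\nu$ in the same way. By Lemma 7, both states live on the sites $\mathcal P$ and $\mathcal E$.

*The gap.* Choose $g_*=1$ and $h_{*x}=\sigma(g_x)$ in (E3). This expresses $\psi_\mu$ as $M\Psi_1$, for a bounded-depth circuit $M$ of gates $M_\theta$ on the $L^2(G)$ and $\mathcal E$ sites. Let $Q_j$ project site $j$ onto the complement of its state in $\Psi_1$. Then $H=\sum_jMQ_jM^\dagger$ satisfies
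$$H\psi_\mu=0,\qquad H\ge1-|\psi_\mu\rangle\langle\psi_\mu|.$$
Average each term over $G$, and compress each vertex to $\mathcal P$. Both operations preserve these two relations, as well as the bounds on range and norm. This gives the required Hamiltonian.

*The label.* Let $Z'(g)$ be $Z_\omega$ evaluated on the lifts $\sigma(g_x^{-1}g_y)$. Then $\Psi_{Z'}$ is the reference state (E1) for $\omega\circ\sigma$, tensored with $e_0$ on every edge.

Give $\Sigma\times[0,1]$ its standard ordered triangulation. Put $g$ on both ends, put $h$ on the bottom edges, and lift all other edges with $\sigma$. The cocycle identity on the cone over this prism gives
$$Z'(g)=Z_\omega(g,h)\prod_{d\text{-simplices }\tau}\theta_\tau(h|_\tau),$$
where $\theta_\tau$ is the signed product of $\omega$ over $\tau\times[0,1]$. The gates $M_{\theta_\tau}$ form a symmetric circuit from $\psi_\mu$ to $\Psi_{Z'}$. So $\psi_\mu$ has label $\mu$.

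*The average.* For each triangle and each type, draw an independent uniform sign. Let $U$ multiply a configuration by the signs of the types of all its triangles. By Lemma 7, it is realized on $\mathcal L$ by a symmetric circuit on the finite-dimensional sites.

For a list $\lambda$ of types, one per triangle, let $\Psi_\lambda$ be the vector associated with its indicator function. Lemma 6 gives $\psi_\mu=\sum_\lambda Z_\omega(\lambda)\Psi_\lambda$, with $|Z_\omega(\lambda)|=1$. The random signs remove every cross term with $\lambda\ne\lambda'$, so
$$\mathbb E\,U|\psi_\mu\rangle\langle\psi_\mu|U^\dagger=\sum_\lambda|\Psi_\lambda\rangle\langle\Psi_\lambda| .$$
The right side does not depend on $\mu$. ∎

## References

1. H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, *Provably efficient machine learning for quantum many-body problems*, arXiv:2106.12627.
2. H. Tasaki, Phys. Rev. Lett. **121**, 140604 (2018).
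3. X. Chen, Z.-C. Gu, Z.-X. Liu and X.-G. Wen, Phys. Rev. B **87**, 155114 (2013).
4. E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972); B. Nachtergaele and R. Sims, *ibid.* **265**, 119 (2006), and arXiv:0712.3318.
5. M. B. Hastings, J. Stat. Mech. P08024 (2007); T. Matsui, Rev. Math. Phys. **25**, 1350017 (2013); A. Ukai, arXiv:2407.12324.
6. Y. Ogata, Commun. Math. Phys. **374**, 705 (2020); Y. Ogata, Y. Tachikawa and H. Tasaki, arXiv:2004.06458.
7. I. Affleck, T. Kennedy, E. H. Lieb and H. Tasaki, Commun. Math. Phys. **115**, 477 (1988).
8. E. Lieb, T. Schultz and D. Mattis, Ann. Phys. **16**, 407 (1961); M. Nakamura and S. Todo, Phys. Rev. Lett. **89**, 077204 (2002).
9. H. Tasaki, arXiv:2609.34119.
10. H. Su, Y. Yao and A. Furusaki, arXiv:2406.05407.
11. J. Haegeman, D. Pérez-García, I. Cirac and N. Schuch, arXiv:1201.4174; F. Pollmann and A. M. Turner, arXiv:1204.0704.
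12. R. Sohal, M. Levin and R. Verresen, arXiv:2607.12023.
13. C. de Groot, A. Turzillo and N. Schuch, Quantum **6**, 856 (2022); L. A. Lessa *et al.*, arXiv:2405.03639.
14. Y. Sheffer, A. Stern and E. Berg, arXiv:2502.12259.
15. T. Schuster, D. Kufel, N. Y. Yao and H.-Y. Huang, arXiv:2510.08503.
16. I. Cong, S. Choi and M. D. Lukin, Nat. Phys. **15**, 1273 (2019).
17. H. Yao, L. Fu and X.-L. Qi, arXiv:1012.4470; C.-Y. Huang, X. Chen and F. Pollmann, Phys. Rev. B **90**, 045142 (2014).
18. A. Kapustin and R. Thorngren, arXiv:1309.4721; J.-Y. Chen, arXiv:2406.06673.
19. S. Jiang and Y. Ran, Phys. Rev. B **95**, 125107 (2017).
20. K. H. Hofmann and S. A. Morris, *The Structure of Compact Groups* (de Gruyter), Chapter 6.
21. D. Wigner, Trans. Amer. Math. Soc. **178**, 83 (1973).
22. M. Feshbach, Topology **26**, 1 (1987).
23. G. Segal, Publ. Math. IHÉS **34**, 105 (1968); D. Dugger and D. C. Isaksen, Math. Z. **246**, 667 (2004).
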